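\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[a4paper,margin=2.8truecm]{geometry}
\def\eps{\varepsilon}
\def\O{\Omega}
\def\R{\mathbb{R}}
\def\F{\mathcal{F}}
\def\K{\mathcal{K}}
\def\HH{\mathcal{H}^{d-1}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\tr}{\mathop{\rm tr}\nolimits}
\newcommand{\bib}[4]{\bibitem{#1}{\sc#2: }{\it#3. }{#4.}}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{teo}{Theorem}[section]
\newtheorem{lemma}[teo]{Lemma}
\newtheorem{prop}[teo]{Proposition}
\theoremstyle{remark}
\newtheorem{oss}[teo]{Remark}

\title{A reverse Talenti inequality and the sharp existence threshold in worst-case shape optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the minimization, under a volume constraint, of a convex integral functional of the torsion function, with no monotonicity assumption. We prove in every dimension that either the ball is the only optimal domain or no optimal domain exists, and that the sign of one explicit integral decides between the two cases. For the worst-case problem with a uniform load this gives the exact level of uncertainty at which optimal shapes cease to exist. The proof rests on two results: a monotonicity formula for the Saint-Venant deficit of level sets, which yields a sharp reverse form of Talenti's comparison theorem, and a symmetry theorem for optimal quasi-open sets, which requires no regularity theory.
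\end{abstract}

\section{Introduction}\label{sintro}

A worst-case shape optimization problem has the form
$$\min_\O\ \sup\big\{F(\O,f+g)\ :\ \|g\|_{L^p}\le\delta\big\},$$
where $F(\O,f)$ is the cost of the domain $\O$ under the load $f$, and $\delta$ measures the uncertainty on the load; see \cite{ad14} for the mechanical background. The supremum may destroy the monotonicity of the cost with respect to inclusion, on which the existence theorem of \cite{bdm93} relies. For linear costs and Dirichlet conditions, Bellido, Buttazzo and Velichkov \cite{bbv} showed that an optimal domain still exists if $\delta$ is small enough. Their result leaves open whether smallness is needed, and what happens for larger $\delta$.

Here we settle this question for a uniform load and a uniform cost coefficient. Let $d\ge2$, let $B$ be the ball of measure $m$ centered at the origin, and let $D$ be either $\R^d$ or a concentric ball containing $B$. We denote by $w_\O$ the solution of
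$$-\Delta w_\O=1\quad\hbox{in }\O,\qquad w_\O\in H^1_0(\O).$$
If the cost is $-\int u\,dx$, where $u$ is the state produced by the load $1+g$, the worst-case functional of \cite[Section 4]{bbv} is
\be\label{wc}
\F_{\delta,p}(\O)=-\int_\O w_\O\,dx+\delta\|w_\O\|_{L^{p'}},\qquad1<p<\infty,\quad p'=\frac p{p-1}.
\ee
It is to be minimized among the sets $\O\subset D$ with $|\O|\le m$, and the problem is nontrivial for $\delta<m^{1/p}$. Let $G$ be the Green function of $B$ with pole at the origin, and set
\be\label{mean}
\langle g\rangle=\frac{\int_BgG\,dx}{\int_BG\,dx}\,,\qquad
\delta_*=\frac{\|w_B\|_{L^{p'}}^{p'-1}}{\langle w_B^{p'-1}\rangle}\,.
\ee
In Theorem \ref{twc} we prove that \emph{the ball is the only optimal domain for $\delta\le\delta_*$, and there is no optimal domain for $\delta_*<\delta<m^{1/p}$.}

The same alternative holds for the problem
\be\label{pb}
\min\Big\{\int_\O j(w_\O)\,dx\ :\ \O\subset D,\ \O\text{ quasi-open},\ |\O|\le m\Big\}
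\ee
with any convex $C^1$ integrand such that $j(0)=0>j'(0)$. By Theorem \ref{tconvex}, a solution exists if and only if $\langle j'(w_B)\rangle\le0$, and it is then a ball. This condition says that an infinitesimal hole at the center of $B$ does not lower the cost at first order. A single local test therefore decides both global optimality and existence.

Talenti's theorem \cite{ta76} states that the Schwarz rearrangement $w_\O^\sharp$ lies below $w_B$, which solves \eqref{pb} when $j$ is decreasing. When $j$ is not monotone, a bound from the other side is needed. In Section \ref{stal} we prove that
\be\label{revintro}
\int_Bg\,(w_B-w_\O^\sharp)\,dx\le\langle g\rangle\int_B(w_B-w_\O^\sharp)\,dx
\ee
for every bounded radially nonincreasing $g$ and every quasi-open $\O$ with $|\O|\le m$. The constant is optimal for each $g$ (Theorem \ref{trev}). This follows from a monotonicity formula (Theorem \ref{tmono}), which can be read as follows: if $u\ge0$ and $-\Delta u\le1$, then the maximal rearrangement
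\be\label{maxre}
\bar u(x)=\frac1{|B_{|x|}|}\int_{B_{|x|}}u^\sharp\,dy\qquad\hbox{satisfies}\qquad-\Delta\bar u\le\frac d{d+2}\,,
\ee
with equality in $B$ for $u=w_B$. Uniqueness and nonexistence come from Section \ref{ssym}. There we show that every solution of \eqref{pb} is a ball, assuming only that $j$ is $C^1$, $j(0)=0$ and $j'<0$ near the origin (Theorem \ref{tsym}).

Let us mention the closest earlier work. Nonexistence for nonmonotone costs, and the sign condition on the adjoint state, go back to Buttazzo and Dal Maso \cite{bdm91} and to Chipot and Dal Maso \cite{cdm92}. For costs that are linear in the state, existence was proved in \cite{bv18} and regularity, for comparable nonnegative data, in \cite{bmmtv}. Bucur, Lamboley, Nahon and Prunier \cite{blnp} showed by free boundary methods that the ball stays optimal under small nonmonotone spectral perturbations of the torsional rigidity, with a constant that is not explicit. Stability results for Talenti's theorem, such as \cite{alm}, bound its deficit from below, whereas \eqref{revintro} bounds it from above. We use the interior parallels of Payne and Weinberger \cite{pw61}, in the version for minimizing hulls found in \cite{robin}. The argument of Section \ref{ssym} is inspired by Weinberger's proof \cite{we71} of Serrin's theorem.

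Section \ref{sex} gives the explicit thresholds in the quadratic case and indicates what remains open.

\section{Subsolutions, rearrangements and minimizing hulls}\label{spre}

We collect here the tools needed later. For capacity and quasi-open sets we refer to \cite{bubu05}. Quasi-open sets are identified up to sets of zero capacity, and $\omega_d$ is the measure of the unit ball.

\bigskip\noindent{\bf The resolvent.} For a quasi-open set $\O$ of finite measure, $R_\O\nu\in H^1_0(\O)$ is the solution of $-\Delta u=\nu$ in $\O$, extended by zero. Thus $w_\O=R_\O1$, and we write $T(\O)=\int w_\O\,dx$. If $\nu$ is a nonnegative function, or a nonnegative Radon measure which vanishes on sets of zero capacity and acts continuously on $H^1_0(\O)$, then $R_\O\nu\ge0$ and $-\Delta R_\O\nu\le\nu$ in $\R^d$. If $g>0$ a.e.\ in $\O$, then $\{R_\O g>0\}=\O$. Moreover $\|R_\O g\|_{L^\infty}\le C(d,|\O|)\|g\|_{L^d(\O)}$.

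\bigskip\noindent{\bf Subsolutions.} The torsion functions of the admissible sets belong to
$$\K_m(D)=\Big\{u\in H^1_0(D)\ :\ u\ge0,\ \ -\Delta u\le1\hbox{ in }\R^d,\ \ |\{u>0\}|\le m\Big\}.$$
We use the upper semicontinuous representative of $u\in\K_m(D)$, for which
\be\label{mvp}
u(x)\le\frac1{|B_r|}\int_{B_r(x)}u\,dy+\frac{r^2}{2(d+2)}\qquad\hbox{for all }x\in\R^d,\ r>0.
\ee
In particular $u$ tends to zero at infinity.

Every $u\in\K_m(D)$ is an $L^1$ limit of torsion functions of admissible sets. Indeed, for $\eps>0$ the set $\{u\ge\eps\}$ is a compact subset of $D$ of measure less than $m$ (if $D$ is a ball, note that $u\le w_D$). It is therefore contained in a bounded open set $U\subset D$ with $|U|\le m$. By \cite{dmmo87,cdm92}, the $L^2$ closure of $\{w_\O:\O\subset U\}$ consists of all nonnegative $\zeta\in H^1_0(U)$ with $-\Delta\zeta\le1$, and so it contains $(u-\eps)_+$.

\bigskip\noindent{\bf Rearrangements.} We denote by $u^*$ the decreasing rearrangement of $u$, so that $u^\sharp(x)=u^*(\omega_d|x|^d)$. For $u\in\K_m(D)$ the function $u^*$ is continuous on $(0,\infty)$, and $u^\sharp\le w_B$ by \cite{ta76}. Hence $\K_m(D)$ is bounded in $L^\infty$. By the density above, the infimum of \eqref{wc} or \eqref{pb} does not change if $w_\O$ is replaced by an arbitrary element of $\K_m(D)$. We set
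$$T_u(s)=\int_0^s\big(u^*(t)-u^*(s)\big)\,dt,\qquad T_0(s)=\frac{s^{1+2/d}}{d(d+2)\,\omega_d^{2/d}}\,.$$
If $u=w_\O$ and $s\le|\O|$, then $T_u(s)$ is the torsional rigidity of the superlevel set of measure $s$. The number $T_0(s)$ is the torsional rigidity of a ball of measure $s$.

\bigskip\noindent{\bf Minimizing hulls.} Let $P$ denote the perimeter. For $d\ge3$, the extended Minkowski inequality of Agostiniani, Fogagnolo and Mazzieri \cite[Theorem 1.1]{afm} gives, for every bounded open set $U$ with smooth boundary and mean curvature $H$,
\be\label{mink}
\int_{\partial U}|H|\,d\HH\ge c_d\Big(\inf\big\{P(Z):Z\supset U,\ Z\hbox{ bounded}\big\}\Big)^{\frac{d-2}{d-1}},
\ee
where $c_d=(d-1)(d\omega_d)^{1/(d-1)}$. Part (a) of the next lemma is due to Sz.-Nagy \cite{na59} in the plane. For $d\ge3$, the corresponding estimate and its derivation from \eqref{mink} and (c) appear in \cite[Proposition 2.7 and Appendix A]{robin}. We include a proof for completeness.

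\begin{lemma}\label{lhull}
Let $\O\ne\emptyset$ be a bounded smooth open set. There is a bounded open set $E\supset\O$, with $P(E)\le P(\O)$, which has the following properties. Rescale so that $P(E)=d\omega_d$, and let $\rho$ be the distance from $\R^d\setminus E$. Then:
\begin{itemize}
\item[\rm(a)] $\HH(\{\rho=t\})\le d\omega_d(1-t)_+^{d-1}$ for a.e.\ $t>0$; in particular $\rho\le1$ and $|E|\le\omega_d$.
\item[\rm(b)] The nonincreasing function $L(t)=\big(P(E)-\HH(\partial\O\cap\{\rho\le t\})\big)_+$ satisfies $L(t)\le\HH(\{\rho=t\}\setminus\O)$ for $t>0$.
\item[\rm(c)] If $d=2$, then $\partial E\subset\partial\O$ and $L=0$. If $d\ge3$, then $\Delta\rho\le0$ in $E$.
\end{itemize}
\end{lemma}

\begin{proof}
For $d=2$ we obtain $E$ by filling the holes of $\O$. Each component $E_i$ is a smooth Jordan domain, and by \cite{na59} the length of $E_i\cap\{\rho=t\}$ is at most $(P(E_i)-2\pi t)_+$ for a.e.\ $t$. Summing over $i$ gives (a).

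Let $d\ge3$, and let $E'$ minimize the perimeter among the bounded sets containing $\O$. Let $E\supset\O$ be the open set of points $x$ such that $|B_r(x)\setminus E'|=0$ for some $r>0$. Comparing $E'$ with $E'\cup B_r(x)$ gives the usual density bound $|B_r(x)\setminus E'|\ge cr^d$ for $x\notin E$. Hence $E=E'$ a.e. By submodularity of the perimeter,
\be\label{out}
P(Z\cap E)\le P(Z)\qquad\hbox{for every bounded }Z.
\ee
Property \eqref{out} is preserved by translations and, by lower semicontinuity, by countable intersections.

The set $E_t=\{\rho>t\}$ agrees a.e.\ with the intersection $Z_t$ of the sets $E+h$, where $h\in\mathbb Q^d$ and $|h|<t$. Indeed $E_t\subset Z_t$. Conversely, $|Z_t\setminus(E+h)|=0$ for all $|h|<t$ by continuity, so for a.e.\ $x\in Z_t$ we have $|B_t(x)\setminus E|=0$, that is $\rho(x)\ge t$. Therefore $P(E_t)\le P(Z)$ for every bounded $Z\supset E_t$. It follows that $\pi(t)=P(E_t)$ is nonincreasing and at most $P(E)$. By the coarea formula it also follows that $\int|\nabla(\rho+\phi)|\,dx\ge\int|\nabla\rho|\,dx$ for $0\le\phi\in C^\infty_c(E)$, and the first variation gives (c).

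Since $\rho$ is locally semiconcave in $E$, we can write $D^2\rho=X\,dx-Y$, where $Y$ is a singular measure with values in the nonnegative matrices. We have $X\nabla\rho=0$ and $\tr X\le0$ a.e. Let the index $\eps$ denote mollification at scale $\eps$, and let $\Pi_\eps$ be the projection onto $(\nabla\rho_\eps)^\perp$. On the regular level sets of $\rho_\eps$,
$$|H|\,|\nabla\rho_\eps|=|\tr(\Pi_\eps D^2\rho_\eps)|\le|\tr(\Pi_\eps X_\eps)|+\tr Y_\eps .$$
As $\eps\to0$, the right-hand side converges locally weakly in $E$ to the measure $-\Delta\rho$. Now $\{\rho_\eps>t\}\supset E_{t+\eps}$. So \eqref{mink}, Sard's theorem and the coarea formula give in the limit
$$c_d\int\eta\,\pi^{\frac{d-2}{d-1}}\,dt\le\int\eta(\rho)\,d(-\Delta\rho)=\int\eta'\pi\,dt\qquad\hbox{for }0\le\eta\in C_c^\infty(0,\infty).$$
Thus the nonincreasing function $(\pi/d\omega_d)^{1/(d-1)}$ has derivative at most $-1$ a.e.\ where it is positive. Since $\pi(t)=\HH(\{\rho=t\})$ for a.e.\ $t$, this proves (a). Finally, (b) follows from $P(E)\le P(\O\cup E_t)$.
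\end{proof}

\section{A reverse Talenti inequality}\label{stal}

\subsection{The estimate on one level set}

The main step is the following inequality, which is an equality for the torsion function of a ball.

\begin{prop}\label{pkey}
Let $\O\ne\emptyset$ be a bounded smooth open set. Let $u\in C^2(\overline\O)$ satisfy $u>0$ and $-\Delta u\le1$ in $\O$, with $u=0$ and $\nabla u\ne0$ on $\partial\O$. Then
\be\label{key}
\Big(\int_\O u\,dx+\frac d2\,T_0(|\O|)\Big)\int_{\partial\O}\frac{d\HH}{|\nabla u|}\ge\frac d2\,|\O|^2 .
\ee
\end{prop}

The inequality is scale invariant, so we take $E$, $\rho$ and $L$ normalized as in Lemma \ref{lhull}. \emph{Throughout this subsection all volume and surface measures, and the function $L$, are divided by $\omega_d$.} Then $P(E)=d$ and $|E|\le1$. We extend $u$ by zero and set
$$a=\frac2d,\qquad I=\int_\O u,\qquad A=E\setminus\O,\qquad q=1-\rho,$$
$$e=|E|=1-\sigma,\qquad\alpha=|A|,\qquad V=|\O|=1-\sigma-\alpha.$$

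Given $M>0$, let $z$ minimize $\int(|\nabla z|^2-2z)$ among the functions of $H^1_0(E)$ with $z\le M$. Let $K=\{z=M\}$ and $k=|K|$. By the standard theory of the obstacle problem, $0\le z\le M$ and $-\Delta z=1_{E\setminus K}$ in $E$. For a.e.\ $t\in(0,M)$ the flux of $z$ through $\{z=t\}$ equals $|\{z>t\}|-k$, so the argument of \cite{ta76} gives $-(z^*)'(s)\le d^{-2}(s-k)s^{a-2}$ on $(k,e)$. If $k>0$, then $z^*(k)=M$, and integrating we find
\be\label{core}
2dM\le a\int_k^e(s-k)s^{a-2}\,ds,\qquad2d\int_E(M-z)\le a\int_k^e(e-s)(s-k)s^{a-2}\,ds.
\ee

\begin{lemma}\label{lflux}
Let $\chi:\R^d\to[0,1]$ be Lipschitz and equal to $1$ outside $E$. Then
\begin{align}
\int_{\partial\O}(M-z)|\nabla u|&\le I+\int_E(M-z),\label{flux1}\\
M\int_{\partial\O}\chi^2|\nabla u|&\le I+M\Big[\int_E\big(2\chi-1+M|\nabla\chi|^2\big)-\int_A\chi^2+k\Big].\label{flux2}
\end{align}
\end{lemma}

\begin{proof}
For every nonnegative $\Psi\in H^1_{loc}(\R^d)$, Green's formula gives
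\be\label{green}
\int_{\partial\O}\Psi|\nabla u|+\int_A\Psi\le\int_E\Psi-\int_E\nabla u\cdot\nabla\Psi.
\ee
Since $\int\nabla u\cdot\nabla z=I-\int_Ku$, the choice $\Psi=M-z$ proves \eqref{flux1}.

For \eqref{flux2} we add a truncated form of Picone's test function. Put $\varphi=M(1-\chi)$, $z_1=z-\varphi$, $z_2=z-u$, and
$$h=\max_{0\le\theta\le1}\big(2\theta z_1-\theta^2z_2\big),\qquad\Psi=M-z+h.$$
Then $h\in H^1_0(E)$. Choosing $\theta=\chi$ and using $z\le M$, we get
$$\Psi\ge M-2\chi\varphi-(1-\chi)^2z+\chi^2u\ge M\chi^2 .$$
At almost every point $\nabla h=2\theta\nabla z_1-\theta^2\nabla z_2$, where $\theta$ is a maximizer at that point. Hence $\nabla h\cdot\nabla z_2\le|\nabla z_1|^2$, and
$$-\int_E\nabla u\cdot\nabla h\le\int_E|\nabla z_1|^2-\int_{E\setminus K}h=\int_E|\nabla\varphi|^2+\int_{E\setminus K}(z-2\varphi-h).$$
The right-hand side of \eqref{green} is therefore at most
$$I+\int_E|\nabla\varphi|^2+\int_{E\setminus K}(M-2\varphi)+\int_K(h-u).$$
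On $K$ we have $z_1=M-\varphi\ge0$ and $z_2\ge-u$, so $h-u\le M+(M-2\varphi)$. This gives \eqref{flux2}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pkey}]
It suffices to find a function $\psi\ge0$ on $\partial\O$ and two numbers $b,W$ such that
\be\label{crit}
\frac1d\int_{\partial\O}\psi\ge b\ge V,\qquad\int_{\partial\O}\psi^2|\nabla u|\le2dI+\frac W{1+a},\qquad W\le b^2V^{a-1}.
\ee
Indeed, the Cauchy--Schwarz inequality then gives
$$d^2b^2\le\frac{b^2}{V^2}\Big(2dI+\frac{V^{1+a}}{1+a}\Big)\int_{\partial\O}\frac1{|\nabla u|}\,,$$
which is \eqref{key} in the present normalization. We fix
$$\tau=\begin{cases}\alpha/3&\hbox{if }d=3,\\0&\hbox{otherwise,}\end{cases}\qquad\gamma=e-\tau,\qquad M=\frac{\gamma^2}{2d}\,.$$
By Lemma \ref{lhull}(b) and the coarea formula,
\be\label{Lint}
\int_0^1g(t)L(t)\,dt\le\int_Ag(\rho)\qquad\hbox{for every }g\ge0.
\ee

\medskip\noindent{\it The main choice.} Take $\psi=\gamma q^2$, and let $\ell=a\int_0^1(1-t)L(t)\,dt$. Then
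$$\int_{\partial\O}q^2=\int_0^12(1-t)\,\HH(\partial\O\cap\{\rho\le t\})\,dt\ge d(1-\ell).$$
By \eqref{Lint} we have $\ell\le a\int_Aq\le a\alpha$. So $b=\gamma(1-\ell)$ satisfies $b\ge e-\tau-a\alpha\ge V$. By \eqref{flux2} with $\chi=q^2$, the second condition in \eqref{crit} holds with
$$\frac W{\gamma^2}=(1+a)\Big[\int_E\big((2+a\gamma^2)q^2-1\big)-\int_Aq^4+k\Big].$$
By Lemma \ref{lhull}(a), $\int_Eq^2$ is at most the integral of $|x|^2$ over the shell $\{\sigma<|x|^d<1\}$. Hence $(1+a)\int_Eq^2\le1-\sigma^{1+a}\le1-\sigma^2$. Since $\gamma=1-\sigma-\tau$, we obtain
$$\frac W{\gamma^2}\le1+(1-a)\sigma-2a\tau+a(\sigma+\tau)^2-2\sigma^2+(1+a)\Big(k-\int_Aq^4\Big).$$
On the other hand, the inequality $x^2/y\ge2x-y$ and the binomial series give
$$\frac{b^2V^{a-1}}{\gamma^2}\ge2(1-\ell)-V^{1-a}\ge1-2\ell+(1-a)(\sigma+\alpha)+\frac{a(1-a)}2\alpha^2 .$$
Thus \eqref{crit} holds as soon as
\be\label{suff}
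2\ell+(1+a)\Big(k-\int_Aq^4\Big)+a(\sigma+\tau)^2\le(1-a)\alpha+2a\tau+2\sigma^2+\frac{a(1-a)}2\alpha^2 .
\ee

\medskip\noindent{\it The case $d\ge4$.} Here $a\le1/2$ and $\tau=0$. If $k>0$, then \eqref{core} and an integration by parts give
$$e^2\le a\int_k^1(s-k)s^{a-2}\,ds=k\int_k^1\frac{1-s^a}{s^2}\,ds\le k\int_k^1\frac{1-\sqrt s}{s^2}\,ds=(1-\sqrt k)^2.$$
So in any case $k\le\sigma^2$, and $(1+a)k+a\sigma^2\le2\sigma^2$. Moreover $q^4-q+\frac12=(q^2-\frac12)^2+(q-\frac12)^2\ge0$, whence $2\ell\le\int_Aq\le\frac\alpha2+\int_Aq^4$. These two bounds prove \eqref{suff}.

\medskip\noindent{\it The case $d=2$.} Here $a=1$ and $\ell=\tau=0$, so \eqref{suff} holds if $k=0$. If $k>0$ we take instead $\psi=e\,1_{\partial E}$ and $b=e$. Since $z=0$ on $\partial E\subset\partial\O$, inequalities \eqref{flux1} and \eqref{core} give \eqref{crit} with $W=e^2$.

\medskip\noindent{\it The case $d=3$, $k\le\alpha/5$.} Let $g(t)=\frac43(1-t)-\frac53(1-t)^4$. For $t\in[0,1]$ and $x=1-t$,
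$$\int_0^tg=\frac t3\big(1+x-x^2-x^3-x^4\big)\le\frac5{12}\,t.$$
Since $L$ is nonnegative and nonincreasing, this and \eqref{Lint} give
$$2\ell-\frac53\int_Aq^4\le\int_0^1gL\,dt\le\frac5{12}\int_0^1L\,dt\le\frac5{12}\,\alpha.$$
Now \eqref{suff} follows from
$$\frac5{12}\alpha+\frac53k\le\frac34\alpha\le\frac79\alpha=(1-a)\alpha+2a\tau,\qquad\frac23\Big(\sigma+\frac\alpha3\Big)^2\le2\sigma^2+\frac{\alpha^2}9.$$

\medskip\noindent{\it The case $d=3$, $k>\alpha/5$.} Suppose first that $V\le17/25$, so that $V^{4/3}\le3/5$. We have $P(\O)\ge3$ and $\int_{\partial\O}|\nabla u|\le V$. Hence \eqref{crit} holds with $\psi=b=V$ and $W=\frac53V^3$.

Suppose now that $V>17/25$. Then $\beta=\alpha/e\le1-V<8/25$. We take $\psi=(\gamma-\sqrt3\rho)_+$. By Lemma \ref{lhull}(c), the function $\bar z=M-\psi^2/6\in H^1_0(E)$ satisfies $-\Delta\bar z\ge1$ in $E\cap\{\psi>0\}$, and it equals $M$ in the rest of $E$. Testing with $(z-\bar z)_+$ gives $z\le\bar z$, that is $\psi^2\le6(M-z)$. We apply \eqref{flux1} and \eqref{core}, in which $k$ can be lowered to $\alpha/5=e\kappa$, with $\kappa=\beta/5<(2/5)^3$. The second condition in \eqref{crit} then holds with
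\begin{align*}
W&=\frac{10}9\int_{e\kappa}^e(e-s)(s-e\kappa)s^{-4/3}\,ds=e^{5/3}\big(1+5\kappa-5\kappa^{2/3}-\kappa^{5/3}\big)\\
&\le e^{5/3}\Big(1-\frac{15}2\kappa\Big)=e^{5/3}\Big(1-\frac32\beta\Big).
\end{align*}
By \eqref{Lint},
$$\frac13\int_{\partial\O}\psi\ge\frac1{\sqrt3}\int_0^{\gamma/\sqrt3}(3-L)\,dt\ge\gamma-\frac\alpha{\sqrt3}\ge e-\frac{11}{12}\alpha=:b,$$
and $b\ge V$. Finally,
$$b^2V^{-1/3}\ge e^{5/3}\Big(2\Big(1-\frac{11}{12}\beta\Big)-(1-\beta)^{1/3}\Big)\ge e^{5/3}\Big(1-\frac32\beta\Big)\ge W.$$
So \eqref{crit} holds in this case too.
\end{proof}

\subsection{The monotonicity formula}

We return to the usual Lebesgue and Hausdorff measures.

\begin{teo}\label{tmono}
For every $u\in\K_m(\R^d)$, the function
$$s\mapsto s^{-2/d}\big(T_0(s)-T_u(s)\big)$$
is nondecreasing on $(0,\infty)$.
\end{teo}

\begin{proof}
We may assume $u\ne0$. Let $u_\eps$ be the convolution of $u$ with the heat kernel at time $\eps$. Then $u_\eps^*\to u^*$ in $L^1(0,\infty)$. The convergence is also pointwise, because these functions are monotone and $u^*$ is continuous. It is thus enough to prove the claim for $u_\eps$.

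This function is positive and real analytic, tends to zero at infinity, and satisfies $-\Delta u_\eps\le1$. Its level sets are negligible and its critical values can accumulate only at $0$. So $T_{u_\eps}$ is continuous, and outside a locally finite set of values of $s$ we have
$$T_{u_\eps}'(s)=-s\,(u_\eps^*)'(s)=s\,\Big(\int_{\{u_\eps=t\}}\frac{d\HH}{|\nabla u_\eps|}\Big)^{-1},\qquad t=u_\eps^*(s).$$
Proposition \ref{pkey}, applied to $u_\eps-t$ in $\{u_\eps>t\}$, gives $sT_{u_\eps}'\le\frac2dT_{u_\eps}+T_0$. Since $sT_0'=\frac2dT_0+T_0$, we conclude that $s(T_0-T_{u_\eps})'\ge\frac2d(T_0-T_{u_\eps})$.
\end{proof}

\begin{oss}
With $s=\omega_dr^d$, the function $\bar u$ in \eqref{maxre} satisfies
$$r^{d-1}\partial_r\Big(\bar u+\frac{r^2}{2(d+2)}\Big)=\frac d{\omega_d}\,\frac{T_0(s)-T_u(s)}{r^2}\,.$$
Hence Theorem \ref{tmono} is equivalent to the inequality in \eqref{maxre}.
\end{oss}

\begin{teo}\label{trev}
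Let $g$ be a bounded radially nonincreasing function on $B$. Then
\be\label{rev}
\int_Bg\,(w_B-u^\sharp)\,dx\le\langle g\rangle\int_B(w_B-u^\sharp)\,dx\qquad\hbox{for every }u\in\K_m(\R^d).
\ee
The constant $\langle g\rangle$ cannot be lowered, even if $u$ ranges only over the torsion functions of subsets of $B$.
\end{teo}

\begin{proof}
Let $\Lambda=T_0(m)-T_u(m)$. Since $u^*(m)=0$, we have $\Lambda=\int_B(w_B-u^\sharp)\,dx$. The derivative of $s^{-1}\int_0^su^*$ is $-T_u(s)/s^2$, and $T_{w_B}=T_0$ on $(0,m]$. So for $s\le m$, Theorem \ref{tmono} gives
$$\frac1s\int_0^s(w_B^*-u^*)\,dt=\frac\Lambda m+\int_s^m\frac{T_0-T_u}{t^2}\,dt\le\Lambda\Big(\frac1m+\int_s^m\Big(\frac tm\Big)^{2/d}\frac{dt}{t^2}\Big).$$
For the Green function we have $T_G(\omega_dr^d)=w_{B_r}(0)=r^2/(2d)$, that is $T_G(t)=(t/m)^{2/d}\int_BG\,dx$. The same computation therefore shows that the last bracket equals $s^{-1}\int_0^sG^*dt\big/\int_BG\,dx$. This proves \eqref{rev} when $g$ is the characteristic function of a centered ball. For constant $g$ there is equality, and the general case follows from the layer cake formula.

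For the optimality, take $u=w_B-R_B1_{B_r}$. This function belongs to $\K_m(B)$ and equals $u^\sharp$. As $r\to0$ we have $(w_B-u)/|B_r|\to G$ in $L^1$, so the ratio of the two integrals in \eqref{rev} tends to $\langle g\rangle$. The density result of Section \ref{spre} completes the proof.
\end{proof}

\section{Symmetry of optimal domains}\label{ssym}

In this section $j$ need not be convex.

\begin{teo}\label{tsym}
Let $j\in C^1([0,\infty))$ satisfy $j(0)=0$ and $j'<0$ on some interval $(0,c)$. If $\O$ solves \eqref{pb}, then $\O$ is a ball of measure $m$, and $\langle j'(w_B)\rangle\le0$.
\end{teo}

The idea is to deform $w_\O$ by sup-convolution, a standard tool for viscosity solutions \cite{cil}, and then to rescale. At first order this does not change the cost, but it relaxes the constraint $-\Delta u\le1$ by the amount $|D^2w_\O+{\rm Id}/d|^2$. This is the quantity that appears in \cite{we71}. Optimality forces it to vanish where the adjoint state is positive.

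\begin{proof}
Write $w=w_\O$ and $J(u)=\int j(u)\,dx$. By Section \ref{spre}, $w$ minimizes $J$ on $\K_m(D)$. Comparing with a small ball we see that $J(w)<0$.

\medskip\noindent{\it Step 1: the adjoint state.} Let $v=-R_\O(j'(w))$. If $0\le\psi\le1$ and $0<\eps<1$, then $w-\eps R_\O\psi\in\K_m(D)$. Differentiating $J$ at $\eps=0$ gives $\int v\psi\,dx\ge0$, so $v\ge0$. On the quasi-open set $O=\{0<w<c\}$, the maximum principle gives $v\ge R_O(-j'(w))$. Hence $O\subset\{v>0\}$.

\medskip\noindent{\it Step 2: the deformation.} For $t>0$ set
$$w_t(x)=\max_{y\in\R^d}\Big\{w(y)-\frac{|x-y|^2}{2t}\Big\},\qquad\lambda_t=\Big(1+\frac td\Big)^{1/2}.$$
The function $w_t(x)$ is locally Lipschitz in $(x,t)$, tends to zero as $|x|\to\infty$, and decreases to $w$ as $t\to0$. It satisfies $\partial_tw_t=\frac12|\nabla w_t|^2$ a.e. If $y$ is a maximum point for $x$ and $S$ is a symmetric matrix, then
$$w_t(x+h+tSh)\ge w(y+h)-\frac{|x-y+tSh|^2}{2t}\qquad\hbox{for all }h\in\R^d.$$
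By \eqref{mvp}, the mean of the right-hand side over $h\in B_r$ is at least $w_t(x)-\frac{r^2}{2(d+2)}(1+t|S|^2)$, where $|S|^2=\tr S^2$. Letting $r\to0$ we obtain, in the sense of distributions,
\be\label{matrix}
\tr\big(({\rm Id}+tS)^2D^2w_t\big)\ge-1-t|S|^2 .
\ee
The choice $S={\rm Id}/d$ shows that $\mu_t=\Delta w_t+\lambda_t^{-2}$ is a nonnegative measure.

For $0\le g\in C^1_c(0,\infty)$ we thus have
$$\frac d{dt}\int g(w_t)\,dx=\frac12\int\nabla g(w_t)\cdot\nabla w_t\,dx\le\frac1{2\lambda_t^2}\int g(w_t)\,dx,$$
and so $\int g(w_t)\,dx\le\lambda_t^d\int g(w)\,dx$. Let $\nu_t$ be the image of $\lambda_t^{-d}dx$ under $w_t$, restricted to $(0,\infty)$, with $w_0=w$. We have shown that $\nu_t\le\nu_0$. In particular $|\{w_t>0\}|\le\lambda_t^dm$.

Testing $-\Delta w_t\le1$ with $(w_t-\eps)_+$ gives
$$\int|\nabla w_t|^2\,dx\le\int w_t\,dx\le\lambda_t^d\int w\,dx=\lambda_t^d\int|\nabla w|^2\,dx.$$
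Hence $w_t\to w$ strongly in $H^1(\R^d)$, and
$$\int w_t\,dx=\int w\,dx+\frac12\int_0^t\!\!\int|\nabla w_s|^2\,dx\,ds=\Big(1+\frac t2\Big)\int w\,dx+o(t).$$
Since $\lambda_t^d=1+t/2+o(t)$, the nonnegative measure $\nu_0-\nu_t$ has first moment $o(t)$. As $|j(s)|\le Cs$ on bounded intervals, we conclude that
\be\label{flat}
\lambda_t^{-d}J(w_t)=J(w)+o(t).
\ee

\medskip\noindent{\it Step 3: for every $\eta>0$ we have $\mu_t(\{v>\eta\})=o(t)$.} The measure $\mu_t$ does not charge sets of zero capacity, and
\be\label{mut}
\int\phi\,d\mu_t=\lambda_t^{-2}\int\phi\,dx-\int\nabla w_t\cdot\nabla\phi\,dx\qquad\hbox{for }\phi\in H^1_0(\O).
\ee
So $\mu_t\to0$ in the dual of $H^1_0(\O)$, and $\zeta_t=R_\O(1_{\{v>\eta\}}\mu_t)$ tends to zero in $H^1$.

The function $u_t(x)=(w_t+\zeta_t)(\lambda_tx)$ belongs to $\K_m(D)$. Indeed, $-\Delta\zeta_t\le\mu_t$ gives $-\Delta u_t\le1$, and $\O\subset\{w_t>0\}$ gives $|\{u_t>0\}|\le m$. If $D$ is a ball, then $w\le w_D$, and an explicit computation of the sup-convolution of $w_D$ gives $w_t(\lambda_tx)\le w_D(x)$. So $u_t$ vanishes outside $D$.

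From $J(u_t)\ge J(w)$ and \eqref{flat} we get $J(w_t+\zeta_t)-J(w_t)\ge-o(t)$. On the other hand, the functions
$$\epsilon_t=\int_0^1j'(w_t+\theta\zeta_t)\,d\theta-j'(w)$$
are uniformly bounded and tend to zero in measure on $\O$, so that $\|R_\O\epsilon_t\|_{L^\infty}\to0$. Therefore, for small $t$,
$$J(w_t+\zeta_t)-J(w_t)=\int_\O\big(j'(w)+\epsilon_t\big)\zeta_t\,dx=\int_{\{v>\eta\}}(R_\O\epsilon_t-v)\,d\mu_t\le-\frac\eta2\,\mu_t(\{v>\eta\}).$$
This proves the claim.

\medskip\noindent{\it Step 4: the Hessian of $w$.} Let $\phi\in H^1_0(\{v>\eta\})$ be bounded and nonnegative. By Step 3 and \eqref{mut},
$$\int\nabla w_t\cdot\nabla\phi\,dx=\Big(1-\frac td\Big)\int\phi\,dx+o(t).$$
We test \eqref{matrix} with $\phi$, insert this expansion, divide by $t$ and let $t\to0$. We find
$$2\int S\nabla w\cdot\nabla\phi\,dx\le\Big(|S|^2+\frac1d\Big)\int\phi\,dx\qquad\hbox{for every symmetric }S.$$
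Equality holds at $S={\rm Id}/d$, so the two sides have the same derivative in $S$ there. The matrix $\int\partial_iw\,\partial_l\phi\,dx$ is symmetric, and hence it equals $\frac1d{\rm Id}\int\phi\,dx$. By density this identity extends to all $\phi\in H^1_0(\{v>0\})$, and in particular to $H^1_0(O)$.

Let $\phi_0=\min\{w,(c-w)_+\}$ and $\xi=\nabla w+x/d$. Taking $\phi=\phi_0\psi$ with $\psi\in C_c^\infty(\R^d)$, we see that each component $\vartheta$ of $\xi$ satisfies
\be\label{loc}
\phi_0\vartheta\in W^{1,1}_{loc}(\R^d),\qquad\nabla(\phi_0\vartheta)=\vartheta\,\nabla\phi_0 .
\ee

\medskip\noindent{\it Step 5: $\O$ is a union of disjoint balls.} Let $\Sigma$ be the family of measurable sets $Z\subset O$ such that $\phi_01_Z\in H^1(\R^d)$. For these sets $\nabla(\phi_01_Z)=1_Z\nabla\phi_0$. The family is closed under complements in $O$, finite intersections and monotone limits, so it is a $\sigma$-algebra.

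A function $\vartheta$ satisfying \eqref{loc} is $\Sigma$-measurable on $O$. Indeed, for $s\in\R$ the functions $\min\{\phi_0,n\phi_0(\vartheta-s)_+\}$ have gradients bounded by $|\nabla\phi_0|$ and converge to $\phi_01_{\{\vartheta>s\}}$.

By the Faber--Krahn inequality,
$$\int_Z\phi_0^2\,dx\le C|Z|^{2/d}\int_Z|\nabla\phi_0|^2\,dx\qquad\hbox{for }Z\in\Sigma.$$
The nonatomic part of $(O,\Sigma,dx)$ can be split into sets of arbitrarily small measure. Summing the inequality over these sets shows that this part is negligible. Thus $O$ is a countable union of atoms $Z_n$.

On $Z_n$ the field $\xi$ equals a constant $x_n/d$. Then $\vartheta=1_{Z_n}\big(w+|x-x_n|^2/(2d)\big)$ also satisfies \eqref{loc}, so it is constant on $Z_n$. Hence, for some $r_n>0$,
$$w=Q_n:=\frac{r_n^2-|x-x_n|^2}{2d}\qquad\hbox{on }Z_n.$$
In particular $Z_n$ is contained in the connected open set $\{0<Q_n<c\}$. On this set the function $1_{Z_n}=\phi_01_{Z_n}/\min\{Q_n,c-Q_n\}$ belongs to $H^1_{loc}$. So $Z_n=\{0<Q_n<c\}$ a.e.

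Now $w-Q_n$ is subharmonic in the ball $B^n=B_{r_n}(x_n)$ and vanishes near its boundary. Its Laplacian has zero total mass, and therefore $w=Q_n$ in $B^n$. It follows that the balls $B^n$ are disjoint. The function $w-\sum_nw_{B^n}\in H^1(\R^d)$ takes no value in $(0,c)$ and is nonnegative, so it vanishes.

\medskip\noindent{\it Step 6: conclusion.} Let $\theta_n=|B^n|/m$, so that $\sum_n\theta_n\le1$. The functions $U_n=\theta_n^{2/d}w_B$ belong to $\K_m(D)$. By scaling, and because $J(w)<0$,
$$J(w)=\sum_n\theta_nJ(U_n)\ge\sum_n\theta_nJ(w)\ge J(w).$$
So every $U_n$ minimizes $J$. If $\theta_n<1$, we can add to $U_n$ a small smooth nonnegative function supported in $\{0<U_n<c\}$ without leaving $\K_m(D)$, and this lowers $J$. Hence there is only one ball, and it has measure $m$. At its center, $0\le v=-\int_BG\,j'(w_B)\,dx$.
\end{proof}

\section{Optimal domains for convex and worst-case functionals}\label{smain}

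We recall that $T(\O)\le T(B)$ whenever $|\O|\le m$.

\begin{teo}\label{tconvex}
Let $j\in C^1([0,\infty))$ be convex, with $j(0)=0$ and $j'(0)<0$. For every quasi-open set $\O\subset\R^d$ with $|\O|\le m$,
\be\label{stabj}
\int_\O j(w_\O)\,dx-\int_Bj(w_B)\,dx\ge-\langle j'(w_B)\rangle\,\big(T(B)-T(\O)\big).
\ee
If $\langle j'(w_B)\rangle\le0$, the solutions of \eqref{pb} are exactly the balls of measure $m$ contained in $D$. If $\langle j'(w_B)\rangle>0$, problem \eqref{pb} has no solution.
\end{teo}

\begin{proof}
By convexity, $j(w_\O^\sharp)-j(w_B)\ge-j'(w_B)(w_B-w_\O^\sharp)$, and $j'(w_B)$ is radially nonincreasing. So \eqref{stabj} follows from Theorem \ref{trev}. It shows that the ball is optimal when $\langle j'(w_B)\rangle\le0$. The remaining statements follow from Theorem \ref{tsym}.
\end{proof}

We now turn to the worst-case problem
\be\label{pbwc}
\min\Big\{\F_{\delta,p}(\O)\ :\ \O\subset D,\ \O\text{ quasi-open},\ |\O|\le m\Big\}.
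\ee

\begin{teo}\label{twc}
Let $1<p<\infty$ and $\delta\ge0$, and let $\delta_*$ be given by \eqref{mean}. Then $0<\delta_*<m^{1/p}$, and for every quasi-open set $\O\subset\R^d$ with $|\O|\le m$,
\be\label{stabwc}
\F_{\delta,p}(\O)-\F_{\delta,p}(B)\ge\Big(1-\frac\delta{\delta_*}\Big)\big(T(B)-T(\O)\big).
\ee
Moreover:
\begin{itemize}
\item[\rm(i)] if $\delta\le\delta_*$, the solutions of \eqref{pbwc} are exactly the balls of measure $m$ contained in $D$;
\item[\rm(ii)] if $\delta_*<\delta<m^{1/p}$, problem \eqref{pbwc} has no solution;
\item[\rm(iii)] if $\delta\ge m^{1/p}$, the only solution is the empty set.
\end{itemize}
\end{teo}

\begin{proof}
The function $g=(w_B/\|w_B\|_{L^{p'}})^{p'-1}$ is radially nonincreasing, with $\|g\|_{L^p}=1$ and $\langle g\rangle=1/\delta_*$. By H\"older's inequality and Theorem \ref{trev},
$$\|w_B\|_{L^{p'}}-\|w_\O\|_{L^{p'}}\le\int_Bg\,(w_B-w_\O^\sharp)\,dx\le\frac{T(B)-T(\O)}{\delta_*}\,.$$
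This proves \eqref{stabwc}. Taking $\O=\emptyset$ we also get $\delta_*\le T(B)/\|w_B\|_{L^{p'}}<m^{1/p}$.

If $w_\O\ne0$, then $w_\O$ is not constant on $\O$, and so $\int w_\O\,dx<m^{1/p}\|w_\O\|_{L^{p'}}$. This gives (iii).

Let $\delta<m^{1/p}$. Then the infimum in \eqref{pbwc} is negative. To see this, take a nonnegative function in $C_c^\infty(B)$ which is close to $1$ in $L^{p'}(B)$. A small multiple of it belongs to $\K_m(D)$ and has negative cost. So if $\O$ is a solution, then $N=\|w_\O\|_{L^{p'}}>0$. By concavity of $s\mapsto s^{1/p'}$,
$$\|u\|_{L^{p'}}\le N+\frac{N^{1-p'}}{p'}\Big(\int u^{p'}dx-N^{p'}\Big)\qquad\hbox{for all }u\ge0,$$
with equality for $u=w_\O$. It follows that $\O$ also solves \eqref{pb} for
$$j(s)=-s+\frac{\delta N^{1-p'}}{p'}\,s^{p'}.$$
By Theorem \ref{tsym}, $\O$ is a ball of measure $m$ and $0\ge\langle j'(w_B)\rangle=-1+\delta/\delta_*$. Together with \eqref{stabwc}, this proves (i) and (ii).
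\end{proof}

\begin{oss}
Statement (i) for $D=\R^d$ implies the same statement for every open box that contains a ball of measure $m$. For $\delta<\delta_*$ the ball is also stable. Indeed, by \eqref{stabwc} and the quantitative Saint-Venant inequality of \cite{bdv}, the excess cost of an open set of measure $m$ controls the square of its Fraenkel asymmetry.
\end{oss}

\section{An explicit example}\label{sex}

Let $R$ be the radius of $B$, so that $w_B=(R^2-|x|^2)/(2d)$. We have $\int_BG\,dx=R^2/(2d)$ and $\int_B|x|^2G\,dx=R^4/(4(d+2))$. Hence
$$\langle w_B\rangle=\frac{R^2}{2d}\,\frac{d+4}{2(d+2)}\,,\qquad\|w_B\|_{L^2}=\frac{R^2}{2d}\Big(\frac{8m}{(d+2)(d+4)}\Big)^{1/2}.$$
For perturbations of the load in $L^2$, the existence threshold is therefore
$$\delta_*=\Big(\frac{32\,(d+2)\,m}{(d+4)^3}\Big)^{1/2}.$$
This is about $0.770\sqrt m$ for $d=2$ and $0.683\sqrt m$ for $d=3$.

If $D$ is a ball and $c>0$, the classical tracking functional $\int_D(w_\O-c)^2\,dx$ corresponds, up to a constant, to $j(s)=s^2-2cs$. By Theorem \ref{tconvex}, it has a minimizer under the constraint $|\O|\le m$ if and only if
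$$c\ge\frac{d+4}{4d(d+2)}\,R^2,$$
and the minimizers are then the balls of measure $m$. In the plane the condition is $c\ge3R^2/16$, whereas Talenti's theorem applies only for $c\ge R^2/4$.

Two questions are not answered here. Beyond the threshold we do not identify the relaxed minimizers; we expect them to be radial, with a homogenized core. Also, our nonexistence proof uses that $D$ is a ball or the whole space, and we do not know whether the conclusion holds in every box containing $B$.

\begin{thebibliography}{99}

\bib{alm}{P. Acampora, J. Lamboley, I. Mazari-Fouquer}{Sharp stability for the Talenti inequality}{Preprint (2026), arXiv:2610.31369}

\bib{afm}{V. Agostiniani, M. Fogagnolo, L. Mazzieri}{Minkowski inequalities via nonlinear potential theory}{Arch. Ration. Mech. Anal. {\bf244} (2022), 51--85}

\bib{ad14}{G. Allaire, C. Dapogny}{A linearized approach to worst-case design in parametric and geometric shape optimization}{Math. Models Methods Appl. Sci. {\bf24} (2014), 2199--2257}

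\bib{bbv}{J.C. Bellido, G. Buttazzo, B. Velichkov}{Worst-case shape optimization for the Dirichlet energy}{arXiv:1605.05096 (2016)}

\bib{bdv}{L. Brasco, G. De Philippis, B. Velichkov}{Faber--Krahn inequalities in sharp quantitative form}{Duke Math. J. {\bf164} (2015), 1777--1831}

\bib{bubu05}{D. Bucur, G. Buttazzo}{Variational Methods in Shape Optimization Problems}{Progress in Nonlinear Differential Equations {\bf65}, Birkh\"auser (2005)}

\bib{blnp}{D. Bucur, J. Lamboley, M. Nahon, R. Prunier}{Sharp quantitative stability of the Dirichlet spectrum near the ball}{arXiv:2304.10916 (2023)}

\bib{bdm91}{G. Buttazzo, G. Dal Maso}{Shape optimization for Dirichlet problems: relaxed formulation and optimality conditions}{Appl. Math. Optim. {\bf23} (1991), 17--49}

\bib{bdm93}{G. Buttazzo, G. Dal Maso}{An existence result for a class of shape optimization problems}{Arch. Rational Mech. Anal. {\bf122} (1993), 183--195}

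\bib{bmmtv}{G. Buttazzo, F.P. Maiale, D. Mazzoleni, G. Tortone, B. Velichkov}{Regularity of the optimal sets for a class of integral shape functionals}{arXiv:2212.09118 (2022)}

\bib{bv18}{G. Buttazzo, B. Velichkov}{A shape optimal control problem with changing sign data}{SIAM J. Math. Anal. {\bf50} (2018), 2608--2627}

\bib{cdm92}{M. Chipot, G. Dal Maso}{Relaxed shape optimization: the case of nonnegative data for the Dirichlet problem}{Adv. Math. Sci. Appl. {\bf1} (1992), 47--81}

\bib{cil}{M.G. Crandall, H. Ishii, P.-L. Lions}{User's guide to viscosity solutions of second order partial differential equations}{Bull. Amer. Math. Soc. {\bf27} (1992), 1--67}

\bib{dmmo87}{G. Dal Maso, U. Mosco}{Wiener's criterion and $\Gamma$-convergence}{Appl. Math. Optim. {\bf15} (1987), 15--63}

\bib{pw61}{L.E. Payne, H.F. Weinberger}{Some isoperimetric inequalities for membrane frequencies and torsional rigidity}{J. Math. Anal. Appl. {\bf2} (1961), 210--216}

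\bib{na59}{B. Sz.-Nagy}{\"Uber Parallelmengen nichtkonvexer ebener Bereiche}{Acta Sci. Math. (Szeged) {\bf20} (1959), 36--47}

\bib{ta76}{G. Talenti}{Elliptic equations and rearrangements}{Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4) {\bf3} (1976), 697--718}

\bib{we71}{H.F. Weinberger}{Remark on the preceding paper of Serrin}{Arch. Rational Mech. Anal. {\bf43} (1971), 319--320}

\bibitem{robin}{\it Isoperimetric inequalities for the first Robin eigenvalue with negative boundary parameter.} Preprint (2026), arXiv:2612.34539.

\end{thebibliography}

\end{document}
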